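\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Gr}[2]{\mathsf{Gr}^{+}_{#1,#2}}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Vdm}{Vdm}

\title{Sizing the Sigmoid Bottleneck:\\
Argmaxable Layers of Optimal Width for Every Label Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sigmoid output layer with $n$ labels and $d<n$ features cannot predict every
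label combination. Grivas, Vergari and Lopez showed that a totally positive
layer, such as their DFT layer, can predict $\y\in\{0,1\}^n$ as soon as $d$
exceeds $2\|\y\|_2^2$, twice the number of active labels. We replace this cost
by $2\|\y-\p\|_2^2$, where $\p$ is any vector of label frequencies. The new
guarantee only needs a random reordering of the rows. It holds for each $\y$
with high probability, up to an $O(\sqrt d)$ term, and the original guarantee
is retained. We then prove that it is optimal for every $\p$ and among all
weight matrices. If the labels are independent, the number of features needed
to cover any fixed share of the probability mass, strictly between $0$ and $1$,
is $\Gamma\pm O(\sqrt\Gamma+1)$, where $\Gamma=\sum_i2p_i(1-p_i)$ is the total
Gini impurity. Cover's threshold $n/2$ and the bound $2k$ for $k$ rare labels
are the two ends of this formula. The lower bound rests on an upper bound
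theorem for hyperplane arrangements with unequal weights.
\end{abstract}

\section{Introduction}

The last layer of a neural model for Multi-Label Classification (MLC) usually
maps $d$ features linearly to $n$ logits and thresholds each of them. When
$d<n$, some label combinations are produced by no feature vector at all; they
are \textbf{unargmaxable}. The main theorem of \citet{grivas} protects sparse
outputs from this. If all maximal minors of the weight matrix are positive and
$d=2k+1$, every combination with at most $k$ active labels is argmaxable.

That theorem charges two features for each active label, whether the label
occurs once in a million examples or in every third one. If literally every
$k$-active combination must be covered, the charge cannot be lowered
(Section~\ref{sec:mlc}). An application, however, needs the combinations of a
dataset, or most of the mass of a distribution, and its label frequencies are
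known. How many features does that take?

Earlier work treats all labels alike. For fair and independent labels the
threshold is $n/2$ \citep{cover}, and about $n/2$ features suffice for any
subexponential number of combinations \citep{afr}. For rare labels of equal
frequency, bounds on levels in arrangements \citep{clarkson,wagner} show that
two features per active label are needed. These results do not determine the
answer when frequent and rare labels share a vocabulary. We determine it for
every frequency profile: a label of frequency $p$ costs $2p(1-p)$ features, and
for independent labels these costs add. The result has the shape of a source
coding theorem, with the Brier score in place of the log loss and the Gini
impurity in place of the entropy.

We contribute the following.
\textbf{i)} We extend the guarantee of Grivas et al.\ from the cost
$2\|\y\|_2^2$ to the cost $2\|\y-\p\|_2^2$ (Section~\ref{sec:sorted}).
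\textbf{ii)} We deduce that $N$ combinations of Hamming diameter $\Delta$ need
at most $(1+o(1))\Delta$ features when $\log 2N=o(\Delta)$
(Section~\ref{sec:sorted}).
\textbf{iii)} For independent labels with $L$ distinct frequencies, we prove
that no layer with $d$ features covers more mass than a sorted totally positive
layer with $d+4L+2$ features (Section~\ref{sec:opt}).
\textbf{iv)} We prove a matching lower bound for arbitrary frequencies. It also
applies to layers fitted to a large sample, and gives the sign rank of tall
random label matrices to first order (Section~\ref{sec:opt}).

\section{Multi-label Classification}
\label{sec:mlc}

We write a label assignment as $\y\in\{0,1\}^n$, with $1$ for active and $0$
for inactive. Let $\act(\y)=\|\y\|_2^2$ count the active labels, and let
$\alt(\y)$ count the indices $i$ with $y_i\neq y_{i+1}$. A \textbf{run} is a
maximal block of consecutive active labels. Each run accounts for at most two
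changes, e.g.\ $0110100$ has two runs and four changes.

\paragraph{Bottlenecked Sigmoid Layers.}
A layer is a matrix $\W\in\R^{n\times d}$ with rows $\mathbf w_i$. Bias terms
can be absorbed by one more feature.

\begin{definition}
An assignment $\y$ is \textbf{argmaxable} for $\W$ if some $\x\in\R^d$ has
$\mathbf w_i^\top\x>0$ for all active $i$ and $\mathbf w_i^\top\x<0$ for all
inactive $i$. The set of argmaxable assignments is $\A(\W)$.
\end{definition}

These inequalities are strict, so a small enough perturbation of $\W$ can only
enlarge $\A(\W)$.

\paragraph{Totally Positive Layers.}
For $d<n$, let $\Gr nd$ be the set of $n\times d$ matrices whose maximal minors
are all positive or all negative. It contains Vandermonde matrices with
increasing nodes and, for odd $d$, the truncated DFT matrix.

\begin{theorem}[{\citealp[Thms.~3 and 4]{grivas}}]
\label{thm:gvl}
If $\W\in\Gr nd$, then $\A(\W)=\{\y:\alt(\y)\le d-1\}$. In particular, $\y$ is
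argmaxable whenever $2\act(\y)+1\le d$.
\end{theorem}

For a guarantee on all $k$-active assignments this is sharp, by Radon's
argument. Suppose $d\le2k$ and $d<n$. Any $d+1$ rows satisfy a non-trivial
relation $\sum\alpha_i\mathbf w_i=0$, and after negating it if necessary, at
most $k$ coefficients are positive. A witness $\x$ for the assignment that is
active exactly at those labels would give $\sum\alpha_i\mathbf w_i^\top\x>0$.

\paragraph{Label Priors.}
A \textbf{prior} is a vector $\p\in[0,1]^n$. We write $\mu_\p$ for the
distribution in which the labels are independent and label $i$ is active with
probability $p_i$.

\section{Sorted Layers for MLC with a Prior}
\label{sec:sorted}

The order of the rows plays no part in the $k$-active guarantee, so we are free
to choose it. We first define the cost of an assignment under a prior, and then
give an order that achieves this cost. Nothing in this section assumes that the
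labels are independent.

\subsection{The Cost of a Label Assignment}

\begin{definition}
The \textbf{Brier cost} of $\y$ and the \textbf{Gini impurity} of $\p$ are
\[
b_\p(\y)=2\sum_{i=1}^n(y_i-p_i)^2,
\qquad
\Gamma(\p)=2\sum_{i=1}^np_i(1-p_i).
\]
\end{definition}

For example, $b_{\mathbf 0}(\y)=2\act(\y)$ is the cost in
Theorem~\ref{thm:gvl}, and if all $p_i=\frac12$, every assignment costs $n/2$.
Under any distribution with marginals $\p$, the mean of $b_\p$ is $\Gamma(\p)$.

\subsection{Argmaxability Guarantees}

Suppose the labels are partitioned into groups. To \textbf{shuffle}
$\W\in\Gr nd$, list the groups one after another, put each group in an
independent uniformly random order, and give row $r$ of $\W$ to the $r$-th
label of the list. Active labels that land next to each other now share a run.

\begin{lemma}
\label{lem:shuffle}
Let group $g$ have $n_g$ labels, of which $k_g$ are active in $\y$, and put
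\[
c(\y)=2\sum_g\frac{k_g(n_g-k_g+1)}{n_g}
=2\act(\y)-2\sum_g\frac{k_g(k_g-1)}{n_g}.
\]
If $c(\y)\le d$, then $\y$ is unargmaxable for the shuffled layer with
probability at most $e^{-(d-c(\y))^2/(4d)}$.
\end{lemma}

The proof is in Appendix~\ref{proof:shuffle}. We form the groups from the prior.

\begin{definition}
Let $L=\lceil\sqrt d\rceil$. Round each $p_i$ to a multiple $q_i$ of $1/L$,
downwards if $p_i\le\frac12$ and upwards otherwise. The \textbf{sorted layer}
$\W_\p$ is the shuffle of $\W\in\Gr nd$ whose groups are the labels with equal
$q_i$.
\end{definition}

\begin{theorem}
\label{thm:upper}
Let $\p\in[0,1]^n$, $\W\in\Gr nd$, $\y\in\{0,1\}^n$ and $\lambda\ge0$.
\begin{enumerate}
\item[a)] If $2\act(\y)+1\le d$, then $\y\in\A(\W_\p)$ always.
\item[b)] If $b_\p(\y)\le d-(\lambda+8)\sqrt d$, then $\y\in\A(\W_\p)$ with
probability at least $1-e^{-\lambda^2/4}$.
\end{enumerate}
\end{theorem}

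\begin{proof}
Part a) is Theorem~\ref{thm:gvl}, since $\act(\y)$ does not depend on the
order. In part b) the hypothesis forces $\sqrt d\ge8$. Rounding moves $p_i$
away from $y_i$ only if $|y_i-p_i|\ge\frac12$, so
$|y_i-q_i|\le(1+2/L)|y_i-p_i|$. The number $k_g(n_g-k_g)/n_g$ is the least
squared error of a constant fitted to $\y$ on group $g$. There are at most
$L+1$ groups, and hence
\[
c(\y)\le b_\q(\y)+2(L+1)\le(1+2/L)^2\,b_\p(\y)+2(L+1)
\le b_\p(\y)+6\sqrt d+8\le d-\lambda\sqrt d .
\]
Now apply Lemma~\ref{lem:shuffle}.
\end{proof}

For a fixed dataset the failure probability can be removed.

\begin{corollary}
\label{cor:data}
Let $\mathcal Y$ be a set of $N$ assignments and let
$b=\min_\p\max_{\y\in\mathcal Y}b_\p(\y)$. All of $\mathcal Y$ is argmaxable
for a layer with at most
\[
\Big\lceil\big(\sqrt b+8+2\sqrt{\ln2N}\big)^2\Big\rceil
\]
features. The number $b$ is at most the Hamming diameter of $\mathcal Y$. If
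all members of $\mathcal Y$ have at most $k\le n/2$ active labels, then also
$b\le2k(1-k/n)$.
\end{corollary}

Appendix~\ref{proof:data} has the proof. A random order succeeds with
probability at least $\frac12$, and success is certified by counting sign
changes.

\section{Optimality of Sorted Layers}
\label{sec:opt}

A sorted layer is a very special matrix, and a general one might let rare and
frequent labels share features. Our aim in this section is
Theorem~\ref{thm:lower}, which rules this out for independent labels. We
translate argmaxable assignments into faces of a simplicial complex, bound the
number of faces separately for each mix of frequencies, and compare the result
with the number of runs.

\subsection{From Label Assignments to Faces}

A \textbf{complex} on a finite set $V$ is a family of subsets of $V$, called
faces, that is closed under taking subsets.

\begin{definition}
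A complex $K$ on $V$ is \textbf{Radon-free in $\R^D$} if there are vectors
$\mathbf v_i\in\R^D$, $i\in V$, with no non-trivial relation
$\sum\alpha_i\mathbf v_i=0$ for which $\{i:\alpha_i>0\}$ and
$\{i:\alpha_i<0\}$ are both faces.
\end{definition}

\begin{lemma}
\label{lem:faces}
Let $\W\in\R^{n\times d}$ and $\p\in[0,\frac12]^n$. Independently for each $i$,
put label $i$ in a set $F$ with probability $p_i$, in a set $S$ with
probability $p_i$, and in neither with probability $1-2p_i$. For each value of
$S$ there is a complex $K_S$ on $[n]\setminus S$, Radon-free in $\R^{d+1}$,
such that
\[
\mu_\p(\A(\W))\le\Pr(F\in K_S).
\]
\end{lemma}

We prove this in Appendix~\ref{proof:faces}.

\subsection{Counting Faces by Type}

Let $V$ be partitioned into linearly ordered classes $V_1,\dots,V_L$. The
\textbf{type} of $\sigma\subseteq V$ is the vector
$(|\sigma\cap V_1|,\dots,|\sigma\cap V_L|)$.

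\begin{definition}
The \textbf{index} $j_c(\sigma)$ is the largest $j\ge0$ such that $\sigma$
contains at least $j$ elements of $V_c$ that are not among the first $j+1$
elements of $V_c$.
\end{definition}

For example, if $\sigma$ occupies positions $1,4,6$ of $V_c$, then
$j_c(\sigma)=2$.

\begin{lemma}
\label{lem:count}
Let $K$ be Radon-free in $\R^D$. For every type, the number of faces of $K$ of
that type is at most the number of sets $\sigma\subseteq V$ of that type with
$2\sum_cj_c(\sigma)\le D$.
\end{lemma}

This is the central step, since it makes the contributions of the classes add.
Appendix~\ref{app:radon} develops the tool we need, and
Appendix~\ref{proof:count} gives the proof.

\begin{theorem}
\label{thm:dominate}
Let the labels form at most $L$ consecutive classes, and let
$\p\in[0,\frac12]^n$ be constant on each class. For $\y\sim\mu_\p$, let $R_c$
be the number of runs of $\y$ restricted to class $c$. Every
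$\W\in\R^{n\times d}$ satisfies
\begin{equation}
\label{eq:runs}
\mu_\p(\A(\W))\le\Pr\Big(2\sum_cR_c\le d+4L+1\Big).
\end{equation}
Consequently, if $d+4L+2<n$, then $\mu_\p(\A(\W))\le\mu_\p(\A(\W'))$ for every
$\W'\in\Gr n{d+4L+2}$.
\end{theorem}

\begin{proof}
Take $F$ and $S$ from Lemma~\ref{lem:faces}, and let $V_c$ consist of the
labels of class $c$ outside $S$. Given $S$, the probability that $F=\sigma$
depends only on the type of $\sigma$. Lemmas~\ref{lem:faces} and
\ref{lem:count} therefore give
\[
\mu_\p(\A(\W))\le\Pr\Big(2\sum_cj_c(F)\le d+1\Big).
\]
Consider a class with $n_c$ labels of frequency $p>0$, read from left to right,
and let $r\ge1$. We have $j_c(F)\ge r$ exactly when we meet $r+1$ labels
outside $S$ and after them $r$ labels in $F$. So this event says that a sum of
independent geometric waiting times is at most $n_c$, where $r+1$ of them have
success probability $1-p$ and $r$ have success probability $p$.

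We have $R_c\ge r+2$ exactly when we meet, in alternation, $r+2$ active and
$r+1$ inactive labels. This involves waiting times with the same laws, and two
more. Hence $\Pr(j_c(F)\ge r)\ge\Pr(R_c-2\ge r)$. This inequality is trivial if
$r\le0$ or $p=0$. The classes are independent, so $\sum_cj_c(F)$ stochastically
dominates $\sum_cR_c-2L$, which proves \eqref{eq:runs}. The last claim follows
from $\alt(\y)\le2\sum_cR_c$ and Theorem~\ref{thm:gvl}.
\end{proof}

The restriction $p_i\le\frac12$ is a normalisation. Negating row $i$ exchanges
active and inactive for that label, and replaces $p_i$ by $1-p_i$.

\subsection{The Optimal Width}

\paragraph{Problem: Every label may have its own frequency.}
In that case $L=n$, and Theorem~\ref{thm:dominate} says nothing.

\paragraph{Solution: Thinning.}
A label of frequency $p\le q$ can be generated by keeping it with probability
$p/q$ and then activating it with probability $q$. This moves all frequencies
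to a short grid at a small cost in Gini impurity. The resulting bound does not
depend on $n$.

\begin{theorem}
\label{thm:lower}
Let $\p\in[0,1]^n$, $\Gamma=\Gamma(\p)$ and $\lambda\ge0$. If
$1\le d\le\Gamma-(\lambda+8)\sqrt\Gamma$, then every $\W\in\R^{n\times d}$ has
\[
\mu_\p(\A(\W))\le e^{-\lambda^2/10}.
\]
\end{theorem}

The calculation is in Appendix~\ref{proof:lower}. Together with
Theorem~\ref{thm:upper} it gives our main result.

\begin{theorem}
\label{thm:main}
For $\delta\in(0,1)$, let $d_\delta(\p)$ be the least number of features of a
layer with $\mu_\p(\A(\W))\ge1-\delta$. There is a constant $C_\delta$ such
that, for all $n$ and all $\p\in[0,1]^n$,
\[
\big|d_\delta(\p)-\Gamma(\p)\big|\le C_\delta\big(\sqrt{\Gamma(\p)}+1\big).
\]
\end{theorem}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:lower} with
$e^{-\lambda^2/10}<1-\delta$. For the upper bound, the variance of $b_\p$ under
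$\mu_\p$ is $4\sum p_i(1-p_i)(1-2p_i)^2\le2\Gamma$. By Chebyshev's inequality,
$b_\p(\y)\le b:=\Gamma+2\sqrt{\Gamma/\delta}$ with probability at least
$1-\delta/2$. Choose $\lambda$ with $e^{-\lambda^2/4}=\delta/2$, and put
$d=\lceil(\sqrt b+\lambda+8)^2\rceil$, so that $b\le d-(\lambda+8)\sqrt d$.
If $d\ge n$, the identity matrix suffices. Otherwise Theorem~\ref{thm:upper}
shows that $\mu_\p(\A(\W_\p))$ has mean at least $1-\delta$, so some order
reaches this value.
\end{proof}

As an example, take the power law $p_i=1/(1+(i/m)^\gamma)$ with fixed
$\gamma>1$, and let $m$ and $n/m$ tend to infinity. A typical assignment has
about $k=\sum p_i$ active labels, so Theorem~\ref{thm:gvl} asks for about $2k$
features. For $f(x)=1/(1+x^\gamma)$, integration by parts gives
$\int_0^\infty f=\gamma\int_0^\infty f(1-f)$. The optimal width is therefore
$(2/\gamma+o(1))k$.

One can also apply Theorem~\ref{thm:gvl} after negating the labels with
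$p_i>\frac12$, at a mean cost of $2\sum\min(p_i,1-p_i)$. This still exceeds
$\Gamma$ by $2\sum\min(p_i,1-p_i)^2$, which can amount to a factor of two.

Finally, fitting the weights to a large sample does not beat the bound.

\begin{corollary}
\label{cor:random}
There is an absolute constant $C$ with the following property. Draw $N$
independent assignments from $\mu_\p$, where $n,N\ge2$ and
$N\ge Cn\Gamma^2\ln n$. With probability at least $1-e^{-N/2}-1/N$, the least
$d$ for which one layer makes all of them argmaxable satisfies
\[
\Gamma-12\sqrt\Gamma\le d\le\Gamma+C\big(\sqrt{\Gamma\ln N}+\ln N\big).
\]
\end{corollary}

This is proved in Appendix~\ref{proof:random}.

\section{Related Work}

\paragraph{Sign Rank.}
The least width that makes a dataset argmaxable is the sign rank of its label
matrix. \citet{afr} bounded sign rank by counting sign changes. This gives
$2k+1$ for sparse rows and, after randomising the columns, about $n/2$ in
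general. Theorem~\ref{thm:upper} is an elementary refinement of their method.
Corollary~\ref{cor:data} recovers both bounds to first order when
$\log 2N=o(b)$, and Corollary~\ref{cor:random} shows that its leading term is
attained for every prior with $\Gamma\gg\log n$.

\paragraph{Capacity and Margins.}
For fair labels, all layers in general position cover the same mass
\citep{cover}. For sparse labels the matrix matters, and Gaussian layers need
order $k\log(n/k)$ features \citep{gardner,donoho}. Work on retrieval studies
the dimension needed to realise all $k$-subsets with a given margin
\citep{weller}, and \citet{bangachev} show that $\Theta(k\log(n/k))$ is the
right dimension for margin $\Theta(k^{-1/2})$. We ask for no margin, and obtain
the leading constant.

\paragraph{Upper Bound Theorems.}
Cyclic polytopes maximise face numbers \citep{mcmullen}. Extensions to the
levels of an arrangement are due to \citet{clarkson}, \citet{wagner} and
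\citet{streltsova}. These results give every hyperplane the same weight. For a
constant prior, a bound like Theorem~\ref{thm:lower} can be derived from
McMullen's theorem. Thinning a general prior in $[0,\frac12]^n$ to a constant
one yields only $2(1-\max_ip_i)\sum p_i$, which can be about half of $\Gamma$.
To our knowledge, Theorems~\ref{thm:dominate}--\ref{thm:main} are new for
unequal frequencies.

\paragraph{Sources of the Method.}
The parity argument in Appendix~\ref{app:radon} is that of van Kampen and
Flores, extended to joins by Gr\"unbaum; see \citet{matousek}. The change of
basis behind Lemma~\ref{lem:count} is a form of Kalai's algebraic shifting, and
its link with embeddability was proposed by Kalai and Sarkaria \citep{kalai}.
Coloured versions appear in \citet{babson} and \citet{knn}. With one class,
the lemma is a face bound of Gr\"unbaum--Kalai--Sarkaria type, of the kind
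proved by \citet{adiprasito}. The use of a quadratic form that is anisotropic
over a field of rational functions in characteristic two is due to
\citet{papadakis}, and anisotropy on the moment curve is studied by
\citet{moment}. We recall the use of resultant weights to cancel pairs with a
common vertex from a 2026 OpenAI preprint on crossing numbers of complete
graphs. We prove the versions of these ideas that we need.

\section{Discussion and Conclusion}

Sorting the rows of a totally positive layer extends its guarantee from
assignments with few active labels to assignments close to a prior
(Section~\ref{sec:sorted}). For independent labels, no matrix can save more
than $O(\sqrt\Gamma+1)$ further features (Section~\ref{sec:opt}). The saving
over two features per active label comes from frequent labels. If all labels
are rare, then $\Gamma$ is close to twice the mean number of active labels, and
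our lower bound says that little can be saved.

Three questions remain. Our guarantees do not bound the size of the argmaxable
regions, which matters for training. For correlated labels
Theorem~\ref{thm:upper} still applies, but the optimal width may be far below
$\Gamma$. Lastly, we do not know whether the $4L+2$ extra features in
Theorem~\ref{thm:dominate} can be replaced by a constant when the classes are
sorted by frequency.

\appendix

\section{Radon Pairs}
\label{app:radon}

Here we give a linear condition that forces a family of sets to contain both
sides of a linear relation. Throughout, $\FF=\FF_2(t_i:i\in V)$ is the field of
rational functions over $\FF_2$ in independent variables $t_i$.

\subsection{Parity}

A \textbf{pair} is an ordered pair $(\sigma,\tau)$ of disjoint subsets of $V$.
Its size is $|\sigma|+|\tau|$ and its opposite is $(\tau,\sigma)$. We write
$\pi'\prec\pi$ if the pair $\pi'$ arises from $\pi$ by deleting one element.
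An $\FF$-valued function $z$ on pairs of size $s+1$ is a \textbf{cycle} if
$\sum_{\pi\succ\pi'}z(\pi)=0$ for every $\pi'$ of size $s$. A function on
pairs is \textbf{symmetric} if it takes equal values on opposite pairs.

Vectors $\mathbf v_i\in\R^s$, $i\in V$, are \textbf{generic} if all square
minors of the matrix with these rows are non-zero. A pair $(\sigma,\tau)$ of
size $s+1$ is then \textbf{Radon} if some relation $\sum\alpha_i\mathbf v_i=0$
has $\alpha$ positive on $\sigma$, negative on $\tau$ and zero elsewhere. For
$s=0$, every pair of size one is Radon. The opposite of a Radon pair is Radon.

\begin{lemma}
\label{lem:parity}
Let $s\ge1$, let $z$ be a cycle on pairs of size $s+1$, and let the
$\mathbf v_i\in\R^s$ be generic.
\begin{enumerate}
\item[a)] The sum of $z$ over all Radon pairs is zero.
\item[b)] If $z$ is symmetric, its sum over unordered Radon pairs
$\{\sigma,\tau\}$ is the same for all generic choices of vectors.
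\end{enumerate}
\end{lemma}

\begin{proof}
Single out one coordinate and write $\mathbf v_i=(\mathbf u_i,f_i)$ with
$\mathbf u_i\in\R^{s-1}$. For $\pi'$ of size $s$, put $a_f(\pi')=1$ if $\pi'$
is Radon for the $\mathbf u_i$ and its relation $\alpha$, which is unique up to
positive scaling, has $\sum\alpha_if_i>0$. Otherwise put $a_f(\pi')=0$. By
genericity, $\sum\alpha_if_i$ is never zero for such a relation.

Fix $\pi$ of size $s+1$. The relations among its $\mathbf u_i$ form a plane,
and a non-zero one has at most one zero coefficient. Consider those whose signs
agree weakly with $\pi$. They form either $\{0\}$ or a pointed two-dimensional
cone. In the first case no $\pi'\prec\pi$ is Radon for the $\mathbf u_i$. In
the second case exactly two are, one for each boundary ray. The pair $\pi$ is
Radon for the $\mathbf v_i$ exactly when we are in the second case and
$\sum\alpha_if_i$ has opposite signs on the two rays. Thus
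\begin{equation}
\label{eq:cob}
\mathbf 1\{\pi\text{ is Radon}\}=\sum_{\pi'\prec\pi}a_f(\pi')
\qquad\text{in }\FF .
\end{equation}
Multiplying by $z(\pi)$ and summing over $\pi$ proves a).

For b), first replace $f$ by another coordinate $g$ that keeps the vectors
generic. The function $a=a_f+a_g$ is symmetric: on a Radon pair of the
$\mathbf u_i$, passing to the opposite pair changes both terms, and elsewhere
both vanish. By \eqref{eq:cob}, the two sums in question differ by
$\sum z(\pi)a(\pi')$, taken over the incidences $\pi'\prec\pi$ up to
simultaneous passage to opposites. Choose one $\pi'$ from each two opposite
pairs of size $s$. The difference becomes
$\sum_{\pi'}a(\pi')\sum_{\pi\succ\pi'}z(\pi)=0$.

Finally, any two generic matrices can be turned into a common Gaussian matrix
one column at a time. All intermediate matrices are generic almost surely.
\end{proof}

\subsection{Stresses}

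Let $V=V_1\cup\dots\cup V_L$ be a partition, and write
$\sigma_c=\sigma\cap V_c$. Fix a type $j=(j_1,\dots,j_L)$ with
$|j|=\sum_cj_c\ge1$, such that $|V_c|\ge2j_c+1$ whenever $j_c\ge1$. A
\textbf{stress} is an $\FF$-valued function $\psi$ on sets of type $j$ such
that
\begin{equation}
\label{eq:stress}
\sum_{i\in V_c\setminus\rho}t_i^{\,a}\,\psi(\rho\cup\{i\})=0
\qquad(0\le a\le j_c)
\end{equation}
for every $c$ and every $\rho$ whose type is $j$ with the $c$-th entry lowered
by one. We extend $\psi$ by zero to sets of other types.

\begin{lemma}
\label{lem:stress}
For every non-zero stress $\psi$ and all generic vectors in $\R^{2|j|-1}$,
there is a Radon pair $(\sigma,\tau)$ with $\psi(\sigma)\psi(\tau)\neq0$.
\end{lemma}

\begin{proof}
Discard the classes with $j_c=0$, and order $V$ class by class. Define
\[
\Vdm(\sigma)=\prod_c\ \prod_{i<l\text{ in }\sigma_c}(t_i+t_l),\qquad
\Res(\sigma,\tau)=\prod_c\ \prod_{i\in\sigma_c,\ l\in\tau_c}(t_i+t_l),\qquad
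t_\sigma=\prod_{i\in\sigma}t_i .
\]
Let $Q(\psi)$ be the sum of $\psi(\sigma)\psi(\tau)\Res(\sigma,\tau)$ over
unordered Radon pairs. We will show that every stress satisfies
\begin{equation}
\label{eq:aniso}
Q(\psi)=\sum_\sigma t_\sigma\big(\Vdm(\sigma)\,\psi(\sigma)\big)^2 .
\end{equation}
The squares in $\FF$ form the subfield $\FF_2(t_i^2:i\in V)$, and the
squarefree monomials $t_\sigma$ are linearly independent over it. So
\eqref{eq:aniso} gives $Q(\psi)\neq0$ for $\psi\neq0$, which proves the lemma.

\emph{Step 1: $Q$ is additive.}
For stresses $\psi$ and $\psi'$, we claim that
$z(\sigma,\tau)=\psi(\sigma)\psi'(\tau)\Res(\sigma,\tau)$ is a cycle. Up to
exchanging the two sides, the only pairs to check are $(\rho,\tau)$ where
$\tau$ has type $j$ and $\rho$ is one element short in some class $c$. The sum
to be checked is
\[
\psi'(\tau)\Res(\rho,\tau)\sum_{i\in V_c\setminus(\rho\cup\tau)}
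\psi(\rho\cup\{i\})\prod_{l\in\tau_c}(t_i+t_l).
\]
We may include the indices $i\in\tau_c$, because the product vanishes there.
The product is a polynomial of degree $j_c$ evaluated at $t_i$, so the sum is
zero by \eqref{eq:stress}.

Now $Q(\psi+\psi')+Q(\psi)+Q(\psi')$ is the sum of $z$ over all ordered Radon
pairs, which is zero by Lemma~\ref{lem:parity}a). Both sides of
\eqref{eq:aniso} are therefore additive. Both are multiplied by $\kappa^2$ when
$\psi$ is multiplied by $\kappa\in\FF$. It remains to check \eqref{eq:aniso} on
a spanning set.

\emph{Step 2: A spanning set.}
For $B\subseteq V$ with $|B_c|=2j_c+1$ for all $c$, and for $\sigma$ of type
$j$, put $\psi_B(\sigma)=\Vdm(B\setminus\sigma)$ if $\sigma\subseteq B$, and
$\psi_B(\sigma)=0$ otherwise. This is a stress. Indeed, for $\rho\subseteq B$,
the sum in \eqref{eq:stress} is a multiple of the determinant with the $j_c+2$
rows $(t_i^a,1,t_i,\dots,t_i^{j_c})$, $i\in B_c\setminus\rho$, which has a
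repeated column. For other $\rho$ all terms vanish.

Fix $A\subseteq V$ with $|A_c|=j_c+1$ for all $c$. For given $c$ and $\rho$,
equations \eqref{eq:stress} form a Vandermonde system. It determines the values
$\psi(\rho\cup\{i\})$ with $i\in A_c\setminus\rho$ from those with
$i\notin A_c$. By induction on $|\sigma\cap A|$, a stress is determined by its
values on the sets $I$ of type $j$ that avoid $A$. Among these sets,
$\psi_{A\cup I}$ is non-zero exactly at $I$. Hence the $\psi_B$ span all
stresses.

\emph{Step 3: Both sides of \eqref{eq:aniso} equal $\Vdm(B)$ at $\psi_B$.}
Let $\sigma,\tau\subseteq B$ be disjoint and of type $j$. Together they omit
one element of each $B_c$, so
\[
\psi_B(\sigma)\,\psi_B(\tau)\Res(\sigma,\tau)=\Vdm(B).
\]
By Lemma~\ref{lem:parity}b) we may compute $Q$ with the vectors
$(1,\xi_i,\dots,\xi_i^{2|j|-2})$, for positive increasing reals $\xi_i$. They
are generic, as generalised Vandermonde determinants are positive. Their Radon
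pairs are those in which $\sigma$ and $\tau$ alternate. Each choice of one
omitted element per class gives one unordered alternating pair in $B$. Both of
its sets have type $j$, because the classes are consecutive. The number of
choices, $\prod_c(2j_c+1)$, is odd. So $Q(\psi_B)=\Vdm(B)$.

For the right-hand side, write $\Vdm(B_c)$ as the determinant of $(t_i^a)$ with
$i\in B_c$ and $0\le a\le2j_c$. Expand it along the $j_c$ columns with odd $a$.
Since $t_i^2+t_l^2=(t_i+t_l)^2$, this gives
\[
\Vdm(B_c)=\sum_{\sigma_c\subseteq B_c,\ |\sigma_c|=j_c}
t_{\sigma_c}\Vdm(\sigma_c)^2\,\Vdm(B_c\setminus\sigma_c)^2 .
\]
The product of these identities over $c$ completes the proof.
\end{proof}

\section{Proofs}

\subsection{Lemma~\ref{lem:shuffle}}
\label{proof:shuffle}

\begin{proof}
Let $R_g$ be the number of runs in group $g$ after shuffling. If $k_g=0$, then
$R_g=0$. Otherwise, choosing the lengths of the runs and the gaps they occupy
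gives
\[
\Pr(R_g=r)=\binom{k_g-1}{k_g-r}\binom{n_g-k_g+1}{r}\Big/\binom{n_g}{k_g}.
\]
This is a hypergeometric law with mean $k_g(n_g-k_g+1)/n_g$. The mean of a
convex function of a sum sampled without replacement is at most its mean under
sampling with replacement \citep[Thm.~4]{hoeffding}. Hence
$\E e^{\theta R_g}\le\exp((e^\theta-1)\E R_g)$.

The $R_g$ are independent, and $R=\sum_gR_g$ has mean $m=c(\y)/2$. The case
$m=0$ is trivial. For $a\ge m>0$, Markov's inequality with $e^\theta=a/m$ gives
\[
\Pr(R\ge a)\le\exp\big(a-m-a\ln(a/m)\big)\le\exp\big(-(a-m)^2/(2a)\big).
\]
By Theorem~\ref{thm:gvl}, an unargmaxable $\y$ has at least $d$ changes in the
shuffled order, so $R\ge d/2$. Take $a=d/2$.
\end{proof}

\subsection{Corollary~\ref{cor:data}}
\label{proof:data}

\begin{proof}
Let $d$ be the stated number and let $\lambda=2\sqrt{\ln2N}$. If $d\ge n$, use
the identity matrix. Otherwise note that $b\le d-(\lambda+8)\sqrt d$. By
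Theorem~\ref{thm:upper} for the minimising prior, each $\y\in\mathcal Y$ fails
with probability at most $1/(2N)$. A union bound gives the first claim.

The centre $\p$ of the smallest Euclidean ball containing $\mathcal Y$ is the
mean of a distribution on the points of $\mathcal Y$ that lie on its boundary.
For independent $\y,\y'$ from that distribution,
$b=2\E\|\y-\p\|_2^2=\E\|\y-\y'\|_2^2$. This is at most the Hamming diameter
(Jung's inequality). For the last claim take $p_i=k/n$, which gives
$\|\y-\p\|_2^2=\act(\y)(1-2k/n)+k^2/n\le k(1-k/n)$.
\end{proof}

\subsection{Lemma~\ref{lem:faces}}
\label{proof:faces}

\begin{proof}
Perturb the vectors $(\mathbf w_i,0)\in\R^{d+1}$ to generic vectors
$\mathbf v_i$, and put $\ell_i(\x)=\mathbf v_i^\top(\x,1)$. Let $T$ be the
family of sets $\{i:\ell_i(\x)>0\}$, taken over points $\x$ at which no
$\ell_i$ vanishes. If the perturbation is small, $T$ contains the active set of
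every member of $\A(\W)$. Any $d$ or fewer of the hyperplanes
$H_i=\{\ell_i=0\}$ have independent normals, and no $d+1$ of them meet.

Let $K_S$ consist of the sets $F\subseteq[n]\setminus S$ that have a witness
$\x$ with $\ell_i(\x)=0$ on $F$ and $\ell_i(\x)<0$ outside $F\cup S$. The
normals indexed by such an $F$ are independent. So a small move of $\x$ makes
any chosen part of $F$ negative and keeps the rest zero. Thus $K_S$ is a
complex.

Suppose a non-trivial relation $\sum\alpha_i\mathbf v_i=0$ has positive set
$\sigma\in K_S$ and negative set $\tau\in K_S$. By symmetry we may assume
$\tau\neq\emptyset$. At a witness for $\sigma$ we get
$0=\sum_{i\in\tau}\alpha_i\ell_i(\x)>0$, a contradiction. So $K_S$ is
Radon-free in $\R^{d+1}$.

Next we use a standard count. Hyperplanes in general position cut an open
convex set $O$ into as many regions as there are subfamilies, including the
empty one, whose intersection meets $O$. This follows by induction: adding a
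hyperplane $H$ increases each of the two numbers by the corresponding number
for $O\cap H$. Apply it to $O=\{\x:\ell_i(\x)<0\text{ for all }i\notin M\}$ and
the hyperplanes indexed by $M\subseteq[n]$:
\[
|\{Y\in T:Y\subseteq M\}|=|\{F\subseteq M:F\in K_{M\setminus F}\}|.
\]
Multiply by $\prod_{i\in M}p_i\prod_{i\notin M}(1-2p_i)$ and sum over $M$. The
right side becomes $\Pr(F\in K_S)$. The left side becomes
$\sum_{Y\in T}\prod_{i\in Y}p_i\prod_{i\notin Y}(1-p_i)$, which is at least
$\mu_\p(\A(\W))$.
\end{proof}

\subsection{Lemma~\ref{lem:count}}
\label{proof:count}

We view the number of faces as the dimension of a vector space, and show that
the sets of small index give a spanning set.

\begin{proof}
Let $\Lambda=\FF[e_i:i\in V]/(e_i^2:i\in V)$, the exterior algebra in
characteristic two. It is graded by type and has the basis
$e_\sigma=\prod_{i\in\sigma}e_i$. The $e_\sigma$ with $\sigma\notin K$ span an
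ideal $J$. The dimension of $\Lambda/J$ in each type is the number of faces of
that type.

To the element in position $a$ of $V_c$ attach the linear form
$\sum_{i\in V_c}t_i^{\,a-1}e_i$. Let $\phi_\sigma$ be the product of the forms
attached to the elements of $\sigma$. Vandermonde matrices are invertible, so
the $\phi_\sigma$ are a second basis of $\Lambda$ graded by type. It suffices
to show that those with $2\sum_cj_c(\sigma)\le D$ span $\Lambda/J$.

\emph{A relation in type $j$.}
Take $\sigma$ with indices $j_c=j_c(\sigma)$ and $2|j|>D$. Then
$|V_c|\ge2j_c+1$ whenever $j_c\ge1$. Call a set $\eta$ of type $j$ \emph{early}
if, for some $c$, it contains one of the first $j_c+1$ elements of $V_c$. We
claim that the $\phi_\eta$ with $\eta$ early span $\Lambda/J$ in type $j$.

If not, some non-zero linear functional on the type-$j$ part of $\Lambda$
vanishes on $J$ and on all these $\phi_\eta$. Let $\psi(\tau)$ be its value at
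$e_\tau$. Then $\psi$ is supported on $K$. It is also a stress, because for
$a\le j_c$ the product $e_\rho\sum_{i\in V_c}t_i^{\,a}e_i$ is a combination of
$\phi_\eta$ with $\eta$ early.

Pad the vectors that show $K$ to be Radon-free with zeros, so that they lie in
$\R^{2|j|-1}$. The unit vectors $\alpha$ whose positive and negative sets are
both faces form a compact set, since $K$ is closed under subsets. So we can
perturb the vectors to generic ones and still have no forbidden relation. This
contradicts Lemma~\ref{lem:stress}, and the claim follows.

\emph{A potential.}
Identify $V_c$ with its positions $1,2,\dots$. For $G\subseteq V_c$ and
$r\ge0$, consider the condition
\[
(\mathrm C_r)\qquad G\text{ has at least }\lceil r/2\rceil
\text{ elements greater than }\lfloor r/2\rfloor+1 .
\]
Condition $(\mathrm C_0)$ always holds, and $(\mathrm C_{r+1})$ implies
$(\mathrm C_r)$. Let $r(G)$ be the largest $r$ for which $(\mathrm C_r)$ holds.
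Write $r_c=r(\sigma_c)$ and $u_c=\lceil r_c/2\rceil$, and note that
$j_c=\lfloor r_c/2\rfloor$. For either parity of $r_c$, the set $\sigma_c$ has
exactly $u_c$ elements above $j_c+1$ and at most $j_c$ elements above $j_c+2$.

Split $\sigma=\sigma'\cup\sigma''$, where $\sigma'$ consists of the last $j_c$
elements of each $\sigma_c$. Then $\sigma''_c$ has $u_c-j_c$ elements above
$j_c+1$ and none above $j_c+2$. Apply the claim to $\phi_{\sigma'}$ and
multiply by $\phi_{\sigma''}$. Modulo $J$, this writes $\phi_\sigma$ as a
combination of elements $\phi_{\sigma''\cup\eta}$ with $\eta$ early and
disjoint from $\sigma''$.

In every class, $\sigma''_c\cup\eta_c$ has at most $u_c$ elements above $j_c+1$
and at most $j_c$ above $j_c+2$. So it violates $(\mathrm C_{r_c+1})$. In a
class that makes $\eta$ early, it has fewer than $u_c$ elements above $j_c+1$,
so it violates $(\mathrm C_{r_c})$ as well. Therefore
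$\sum_cr(\sigma''_c\cup\eta_c)<\sum_cr(\sigma_c)$. Induction on this sum
expresses every $\phi_\sigma$, modulo $J$, through basis elements of the same
type whose indices sum to at most $D/2$.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}
\label{proof:lower}

\begin{proof}
By negating rows we may assume that all $p_i\le\frac12$, and then
$\sum p_i\le\Gamma$. The hypothesis gives $\sqrt\Gamma\ge\lambda+8$. Put
$L=\lceil\sqrt\Gamma\rceil$ and $q_i=\lceil2Lp_i\rceil/(2L)$. The non-zero
$q_i$ take at most $L$ values, all at most $\frac12$.

Keep each label $i$ independently with probability $p_i/q_i$, or never if
$p_i=0$. Activate each kept label with probability $q_i$, and leave the others
inactive. The resulting $\y$ has law $\mu_\p$. If $\y\in\A(\W)$, its
restriction to the kept labels is argmaxable for the kept rows.

Sort the kept labels into classes by $q_i$. Let $X$ count the adjacent
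positions within a class that show the pattern $01$. Each such pattern starts a
run, so $X\le\sum_cR_c$. Applying \eqref{eq:runs} for each kept set and
averaging gives
\[
\mu_\p(\A(\W))\le\Pr(X\le a),\qquad a=(d+4L+1)/2 .
\]

Let $Z=\sum_{i\text{ kept}}q_i(1-q_i)$. Its mean $m=\sum p_i(1-q_i)$ satisfies
\[
\Gamma/2-\Gamma/(2L)\le m\le\Gamma/2 .
\]
Given the kept set, the mean of $X$ is at least $Z-L/4$. The patterns that
start at even positions are independent, and so are those that start at odd
positions. Let $0\le\theta\le\frac12$ and
$\theta'=\theta-\theta^2\le\frac12(1-e^{-2\theta})$. The Cauchy--Schwarz
inequality gives
\[
\E[e^{-\theta X}\mid\text{kept set}]
\le\exp\big(-\theta'\,\E[X\mid\text{kept set}]\big)
\le\exp(\theta L/4-\theta'Z).
\]
The variable $Z$ is a sum of independent terms in $[0,\frac14]$, so
\[
\E e^{-\theta'Z}\le\exp\big(-\theta'(1-\theta'/8)m\big)
\le\exp\big(-\theta m+\tfrac9{16}\theta^2\Gamma\big).
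\]
Also,
\[
2(m-a-L/4)\ge\Gamma-d-\Gamma/L-\tfrac92L-1
\ge\big(\lambda+\tfrac52\big)\sqrt\Gamma-\tfrac{11}2\ge\lambda\sqrt\Gamma .
\]
Markov's inequality with $\theta=\lambda/(2\sqrt\Gamma)$ now yields
\[
\Pr(X\le a)\le\exp\big(-\tfrac14\lambda^2+\tfrac9{64}\lambda^2\big)
\le e^{-\lambda^2/10}.\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:random}}
\label{proof:random}

\begin{proof}
The cost $b_\p(\y)$ is a sum of independent terms in $[0,2]$ with mean
$\Gamma$. By the Chernoff bound, with probability at least $1-1/N$, all $N$
costs are at most $\Gamma+O(\sqrt{\Gamma\ln N}+\ln N)$.
Corollary~\ref{cor:data} then gives the upper bound.

For the lower bound, let $d_0=\lfloor\Gamma-12\sqrt\Gamma\rfloor$. We may
assume $d_0\ge1$, and we have $d_0<n$. By padding and perturbing, it suffices
to exclude $n\times d_0$ matrices whose maximal minors are non-zero. The signs
of these minors determine the sign patterns of the minimal linear relations
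among the rows. By Gordan's theorem of the alternative, they therefore
determine $\A(\W)$.

Any $M\ge v$ real polynomials of degree at most $d_0$ in $v$ variables have at
most $(4ed_0M/v)^v$ patterns of non-zero signs \citep{warren}. With $v=nd_0$
and $M=\max\{\binom n{d_0},v\}$, there are $\exp(O(n\Gamma^2\ln n))$ possible
sets $\A(\W)$. By Theorem~\ref{thm:lower} with $\lambda=4$, each of them
contains the whole sample with probability at most $e^{-N}$. For large enough
$C$, a union bound gives failure probability at most $e^{-N/2}$.
\end{proof}

\end{document}
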